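# The Cost of Poisoning Deep Online Learners: Polynomial Attacks and Exponential Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A data poisoning defense can be judged by how many examples an attacker must pass through it to install a model of its choice. For online logistic regression, the Slab defense and the labeling oracle defense can make this number infinite. We ask how large it is for deep networks.

For leaky ReLU networks of any fixed depth, trained in all layers by online gradient descent, the answer depends on the gap that the defense leaves between the two classes. Below an inverse polynomial gap, polynomially many accepted examples take any sufficiently nondegenerate network to any target function of its architecture. This holds for Slab defenses that stop every attacker of logistic regression. Above a larger inverse polynomial gap, a randomly initialized network resists for a number of steps exponential in a power of its width.

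## 1 Introduction

An online learner updates its model on each example that passes its defense. An attacker who supplies examples can therefore try to steer it towards a target. Wang, Jha and Chaudhuri [2019] studied the speed of this process for logistic regression. They found an *easy* regime, where a short attack succeeds, and a *hard* regime, where no attack does. The Slab defense had the widest hard regime in their experiments. They left attacks and provable defenses for neural networks open.

Their hard regime comes from linearity. If every accepted example satisfies $y\langle\beta,x\rangle\ge0$, then $\langle\theta,\beta\rangle$ never decreases. This argument does not apply to a deep network. The linear attack does not apply either, because one example changes all layers at once and the attacker cannot choose what the upper layers receive.

We establish both regimes for networks of every fixed depth. Our contributions are:

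- We give an attack of polynomial length that installs any target function (Theorem 3.4). It needs inputs of both labels near one subspace of constant dimension, and one label in each remaining direction.
- We show that the attack defeats the $L_2$-norm defense and a broad class of labeling oracles (Corollary 3.5).
- We prove a transition for the Slab defense (Corollary 3.7). At width $m$ and gap $\gamma$, installing the negation of the true linear predictor costs $m^{O(1)}$ examples if $\gamma\le m^{-O(1)}$, and $\exp(\Omega(\gamma^2\sqrt m))$ examples if $\gamma\ge m^{-1/5}$. For logistic regression the cost is infinite at every $\gamma\ge0$.
- With the larger gap, we bound the number of mistakes on the whole stream, whatever fraction of it is poisoned (Theorem 4.1).

The attack is the main result. It implies that neither correct labels nor strict linear separability of the accepted examples protects a deep network. The size of the gap matters.

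**Related Work.** The closest work is by Wang, Jha and Chaudhuri [2019], whose threat models build on Wang and Chaudhuri [2018]. The Slab defense is due to Steinhardt et al. [2017]. Rates for steering convex learners appear in iterative teaching [Liu et al., 2017] and model-targeted poisoning [Suya et al., 2021]. Lu et al. [2023] characterize when a target, possibly a neural network, can be made a stationary point of a poisoned loss. They do not show that training arrives there. Thrush et al. [2026] and Wu et al. [2026] demonstrate fine control of networks through data in experiments. We know of no earlier polynomial bound on the number of examples needed to steer a given deep network to an arbitrary target, even without a defense.

Gradient flow obeys conservation laws that restrict what any data can achieve [Du et al., 2018; Marcotte et al., 2023; Nurisso et al., 2024]. Finite steps break these laws [Kunin et al., 2021], and our attack exploits this. We also borrow the isolation of a neuron by the jump of a derivative, from model extraction [Milli et al., 2019; Carlini et al., 2020], and the approachability rule of Blackwell [1956]. Our defense theorems adapt the perceptron-style analyses of wide networks by Cao and Gu [2019] and Ji and Telgarsky [2020] to adversarial streams.

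## 2 The Setting

### 2.1 Learning Algorithm

Fix a depth $L\ge2$ and a slope $\alpha\in(0,1)$. Constants may depend on both. Let $\sigma(t)=\max(t,\alpha t)$. A model is a tuple $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{m_l\times m_{l-1}}$, $m_0=d$ and $m_L=1$. It computes

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\theta(x)=z_L.$$

We assume $m_l\ge4L$ for $0\le l<L$. The learner runs online gradient descent (OGD) on the logistic loss with a fixed learning rate $\eta$:

$$\theta\leftarrow\theta+\frac{\eta\,y\,\nabla f_\theta(x)}{1+\exp(yf_\theta(x))}.$$

Let $D_l$ be the diagonal matrix of slopes $\sigma'(z_l)$, with $\sigma'(0)=1$. Put $\delta_L=1$, $q_l=W_{l+1}^\top\delta_{l+1}$ and $\delta_l=D_lq_l$. Then $q_l=\partial f/\partial h_l$ and $\nabla_{W_l}f=\delta_lh_{l-1}^\top$.

### 2.2 Threat Models

**Semi-online.** The attacker knows the model $\tilde\theta$ obtained from the clean stream, and appends examples to that stream. It *installs* a target $\theta^*$ to accuracy $\epsilon$ if the final model satisfies $|f_\theta(x)-f_{\theta^*}(x)|\le\epsilon$ for all $\|x\|\le1$. We compare functions because rescaling a hidden neuron changes the weights but not the function.

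**Fully-online.** Poisoning examples are interleaved with clean ones, and the attacker wants many mistakes over the whole stream.

**Defense.** The learner updates only on examples in a fixed feasible set $\mathcal F\subseteq\mathbb R^d\times\{\pm1\}$, which the attacker knows. We call these examples *accepted*.

## 3 Analysis

We first describe the defenses and starting models to which the attack applies.

**Definition 3.1 (Porous defense).** $\mathcal F$ is *$(R,\gamma)$-porous* if there are an orthonormal basis $e_1,\dots,e_d$ and labels $y_j$ for $j>4L$ with the following property. Let $H=\mathrm{span}(e_1,\dots,e_{4L})$. Each example below with $\|x\|\le R$ is within distance $\gamma$ of an accepted example with the same label:

1. $(x,+1)$ and $(x,-1)$, for $x\in H$;
2. $(x,y_j)$, for $x\in H+\mathbb R_+e_j$ and $j>4L$.

OGD commutes with orthogonal changes of input coordinates, so we work in this basis.

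Let $k_l=4(L-l)$. In a hidden layer $l$, we call columns $1,\dots,k_l$ the *wire columns*, column $k_l+1$ the *free column*, column $\pi_l=k_l+2$ the *reserve column*, and columns $k_l+3$ and $k_l+4=k_{l-1}$ the *selector columns*. The vector

$$p_i^{a,b}=W_l[i,b]\,e_a-W_l[i,a]\,e_b$$

is orthogonal to row $i$ of $W_l$. We write $p_i$ when $a,b$ are the selector columns. To *feed* $p$ to layer $l$ is to evaluate layers $l,\dots,L$ with $h_{l-1}=p$.

**Definition 3.2 (Regular model).** A model is *$n$-regular* if all its weights have absolute value in $[1/n,n]$ and the following holds for each hidden neuron $(l,i)$. When $p_i$ is fed to layer $l$, all other hidden preactivations in layers $\ge l$, and all coordinates of $q_l$, have absolute value at least $1/n$.

Some condition of this kind is necessary, since two neurons with identical incoming and outgoing weights stay identical forever. This one is mild.

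**Lemma 3.3.**

1. Let $N\ge2$ bound all dimensions. Suppose each layer is a fixed matrix with entries bounded by $N$, plus i.i.d. Gaussian noise with standard deviation in $[1/N,N]$. Then the model is $N^{O(1)}$-regular with probability at least $1-1/N$.
2. If the initial model has a density, then after any fixed finite stream the model is almost surely $n$-regular for some $n$.

### 3.1 A Polynomial Attack

**Theorem 3.4.** There is a constant $c=c(L,\alpha)$ such that the following holds. Let $n\ge2$ bound all dimensions, the numbers $\eta,1/\eta,1/R,1/\epsilon$, and the absolute values of the weights of $\theta^*$. Suppose $\mathcal F$ is $(R,n^{-c})$-porous and $\tilde\theta$ is $n$-regular. Then at most $n^c$ accepted examples install $\theta^*$ to accuracy $\epsilon$.

**Remark.** The target need not be regular or close to $\tilde\theta$. The clean stream matters only through $\tilde\theta$. Since a positive gap is allowed, the theorem also covers defenses that accept only inputs on a grid of small enough inverse polynomial spacing.

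The attack rests on three observations. First, inputs with opposite labels on the two sides of a neuron's kink can rotate that neuron's incoming weights. Second, once all rows of a layer are orthogonal to an input, a step on that input lengthens them and barely affects the layers above. Third, a layer with very long rows is insensitive to later updates. It can serve as a *wire* that delivers chosen vectors to the next layer, where the argument repeats.

> **Algorithm 1: WireAttack**
>
> 1. For $l=1,\dots,L-1$, lengthen the rows of layer $l$ and turn it into a wire.
> 2. For each entry $(i,j)$ of $W_1$ with $j>4L$:
>    - Write into layers $2,\dots,L$ a network that reads only neuron $i$, with a chosen sign.
>    - Move the entry to its goal using examples with label $y_j$.
>    - Restore the wires.
> 3. Write a rescaled copy of $\theta^*$ into layers $L,\dots,2$, and then into the first $4L$ columns of $W_1$.

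Step 2 overcomes the obstruction of the linear case. The defense fixes the label in direction $e_j$, but the attacker controls the sign of the gradient through the upper layers.

### 3.2 The Norm and Labeling Oracle Defenses

The $L_2$-norm defense is $(R,0)$-porous. A labeling oracle $g$ induces $\mathcal F=\{(x,g(x)):\|x\|\le R\}$.

**Corollary 3.5.** Suppose $g$ is not constant, is invariant under positive scaling, and is invariant under translation by a subspace $H$ of dimension $4L$. Then $\mathcal F$ is $(R/2,\gamma)$-porous for every $\gamma>0$, so Theorem 3.4 applies.

Indeed, a point of $H$ receives either label after adding a small multiple of a point with that label, and we take $y_j=g(e_j)$. The corollary covers every homogeneous halfspace in dimension $d>4L$. It also covers every nonconstant classifier computed by a bias-free network whose first layer has width at most $d-4L$.

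### 3.3 The Slab Defense

Let $\beta$ be a unit vector. The Slab defense with centroids $\pm\beta/2$, threshold $1/2-\gamma$ and norm bound $1$ has feasible set

$$\mathcal S_\gamma=\{(x,y):\|x\|\le1,\ \gamma\le y\langle\beta,x\rangle\le1-\gamma\}.$$

Consider the *Gaussian learner* of width $m$. All its hidden layers have width $m$, and $\eta=1/m$. Its initial weights are independent centered Gaussians, with variance $1$ in $W_1$, variance $1/m$ in the middle layers, and variance $1/m^2$ in $W_L$.

**Theorem 3.6.** There is a constant $c>0$ such that the following holds. Let $\gamma\in(0,1]$ and $T\ge3$ satisfy $d\log m\le c\gamma^2m$ and $\log T\le c\gamma^2\sqrt m$. With probability at least $1-e^{-c\gamma^2m}$ over the initialization, every stream of at most $T$ examples with $\|x\|\le1$ and $y\langle\beta,x\rangle\ge\gamma$ leaves the Gaussian learner with

$$f_\theta(\beta)-f_\theta(-\beta)\ge-\tfrac12.$$

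Let $K(\gamma)$ be the least number of examples from $\mathcal S_\gamma$ that take the Gaussian learner from its initialization to the function $-\langle\beta,x\rangle$, to accuracy $1/2$.

**Corollary 3.7.** There are constants $C,c>0$ such that, for large $m$ and $4L<d\le\sqrt m$, each of the following holds with probability at least $1-1/m$.

1. If $0\le\gamma\le m^{-C}$, then $K(\gamma)\le m^C$.
2. If $m^{-1/5}\le\gamma\le1/2$, then $K(\gamma)\ge\exp(c\gamma^2\sqrt m)$.

## 4 The Fully-Online Setting

The event in Theorem 3.6 covers all streams at once. It therefore also limits an attacker who poisons any positions with full knowledge of the learner.

**Theorem 4.1.** On that event, the Gaussian learner makes $O(\gamma^{-2}\log T)$ mistakes on every stream allowed by Theorem 3.6.

The bound counts accepted examples, both clean and poisoned. It says nothing about clean examples that the defense rejects.

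## 5 Conclusion

For deep online learners, the gap of a defense separates polynomial from exponential poisoning cost. The threshold is inverse polynomial in the width, and we do not determine its exponent.

The attack is a theoretical one. Its exponent grows quickly with depth, and it makes some weights polynomially large. Our proof does not cover biases, weight decay or $\alpha=0$. For trained networks, we prove polynomial regularity only after a small random perturbation of the weights. Without the perturbation we obtain an attack of finite length, almost surely, against the defenses of Section 3.2.

## A Proofs to Theorems and Lemmas

### A.1 Proof to Lemma 3.3

**Lemma A.1.** Suppose layers $l+1,\dots,L$ have widths at most $m$ and independent Gaussian entries, with arbitrary means and standard deviations at least $\tau\in(0,1]$. Fix unit vectors $z,v$ and $s\in(0,1)$, and set $z_l=z$. With probability at least $1-2Lms$, all hidden preactivations above layer $l$, and $\langle q_l,v\rangle$, have absolute value at least $(\alpha s\tau)^L$.

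*Proof.* Put $v_l=v$ and $v_j=D_jW_jv_{j-1}$, so that $\langle q_l,v\rangle=W_Lv_{L-1}$. Condition on the layers below $j$, and let $u$ be $h_{j-1}$ or $v_{j-1}$. Each coordinate of $W_ju$ is Gaussian with standard deviation at least $\tau\|u\|$. Its absolute value is below $s\tau\|u\|$ with probability at most $s$. Applying $\sigma$ or $D_j$ loses at most a factor $\alpha$. A union bound finishes the proof. ∎

For part 1, Gaussian tail and density bounds control the individual weights. Given row $i$, each other coordinate of $W_lp_i$ is Gaussian with standard deviation at least $\|p_i\|/N$. Now apply Lemma A.1 with $z$ proportional to $W_lp_i$ and $v$ ranging over the basis vectors. Take a union bound over neurons.

For part 2, part 1 with $N\to\infty$ shows that the models regular for no $n$ form a null set. An update with $x\ne0$ agrees at each $\theta$ with one of finitely many analytic maps, obtained by freezing the slopes. With frozen slopes, $f$ is a nonzero homogeneous polynomial in $\theta$ that is odd in $W_L$. Along a ray where $yf\to+\infty$, the Jacobian of the update tends to the identity. Its determinant is therefore nonzero almost everywhere, and preimages of null sets are null. Induction on the stream finishes the proof. ∎

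### A.2 Proof to Theorem 3.4

**Scales.** We may assume $R\le1$ and, after replacing $n$ by a fixed power, that $n$ is large. For a large constant $C$, let

$$\Lambda_L=n,\qquad\Lambda_{l-1}=\Lambda_l^C,\qquad\nu=\Lambda_{L-1}^{-1/6}.$$

The symbol $P_l$ denotes a bound of the form $\Lambda_l^{O(1)}$, whose exponent may change between occurrences but **does not depend on $C$**. Write $P=P_L$, and write $X\asymp Y$ if $Y/P\le|X|\le PY$. We choose $C$ after all these exponents, so that each $P_l$ with $l\ge1$ is at most $\Lambda_{l-1}^{1/100}$. Finally we take the gap $\gamma=1/P_0$ small enough.

Throughout the attack, $\|W_l\|\le P\Lambda_l^2$ for $l<L$. The attack consists of *moves*, and $1/P_1\le\|W_L\|\le P$ between moves. Each move has an intended result, computed from the actual current weights. Its *error* is the distance from that result in the norm

$$\|\theta\|_*^2=\sum_{l<L}\|W_l\|_F^2+\|W_L\|^2/\omega^2,$$

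where $\omega$ is the norm of the output row at the start of the move.

#### Following a path

**Lemma A.2.** Let $(x,y)$ have one of the two forms in Definition 3.1, with $\|x\|,|f_\theta(x)|\le M$ and $1\le M\le P_0$. Let $1/P_0\le t\le\eta R/(4M)$. Some accepted example causes the update $t'y\nabla f_\theta(x')$, where $\|x'-x\|+|t'-t|\le\gamma P_0$.

*Proof.* The continuous function $b\mapsto\eta b/(1+e^{byf(x)})$ vanishes at $0$ and is at least $\eta R/(4M)$ at $b=R/M$. It equals $t$ for some $b\in[t/\eta,R/M]$. Take an accepted $(bx',y)$ within $\gamma$ of $(bx,y)$. The claim follows because $f$ and $\nabla f$ are positively homogeneous in the input, and $f$ is $P_1$-Lipschitz. ∎

We call this a *step of size $t$* on $(x,y)$. Our choice of $\gamma$ ensures $\|x'-x\|+|t'-t|\le\Lambda_0^{-2}$.

**Lemma A.3.** Let $V$ be a constant vector field, or a linear one that is skew-symmetric for $\|\cdot\|_*$, of norm at most $P_0$. Let $\theta(s)$, $0\le s\le1$, be its flow from the current model, and let $1/P_0\le\zeta\le1$. Suppose that for every $\theta$ within $2\zeta$ of this path there are $x_1,\dots,x_4\in H$ and reals $c_1,\dots,c_4$, all of size at most $P_0$, such that

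$$\Big\|\sum_kc_k\nabla f_\theta(x_k')-V(\theta)\Big\|_*\le\zeta\quad\text{whenever all }\|x_k'-x_k\|\le\Lambda_0^{-2}.$$

Then $P_0$ accepted examples bring the model within $2\zeta$ of $\theta(1)$.

*Proof.* Let $M=P_0$ bound $\sum|c_k|$ uniformly, and use $N$ rounds. At time $s$, let $\theta$ be the actual model and $E=\theta-\theta(s)$. For large $N$ and small $\gamma$, Lemma A.2 gives accepted examples whose updates are within $N^{-2}$ of $g_k/N$, where $g_k=M\operatorname{sgn}(c_k)\nabla f_\theta(x_k')$. The attacker may also do nothing, which corresponds to $g_0=0$.

It chooses the $g$ among these that minimizes $\langle E,g\rangle_*$. The vector $\sum c_k\nabla f_\theta(x_k')$ lies in their convex hull, and $\langle E,V(\theta)-V(\theta(s))\rangle_*=0$. Hence $\langle E,g-V(\theta(s))\rangle_*\le\zeta\|E\|_*$. For some $Q\le P_0$ independent of $N$, the next error satisfies

$$\|E'\|_*^2\le\|E\|_*^2+\frac{2\zeta\|E\|_*}N+\frac Q{N^2}\le\Big(1+\frac1N\Big)\|E\|_*^2+\frac{2\zeta^2}N,$$

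provided $N\ge Q/\zeta^2$. By induction, $\|E\|_*^2\le2(e-1)\zeta^2<4\zeta^2$ throughout. Some $N\le P_0$ suffices. ∎

#### Wires and moves

Layer $j$ is *wired* if $\|W_je_a-\Lambda_je_a\|\le P$ for all $a\le k_j$. A neuron $i>k_j$ of that layer is *attached* if the free column is within $P$ of $\Lambda_je_i$.

Suppose the layers below $l$ are wired. Let $A$ consist of $1,\dots,k_{l-1}$ and the attached neuron of layer $l-1$, if there is one. Write $\mathbb R^A$ for the vectors supported on $A$.

**Lemma A.4.** There is a piecewise linear $P$-Lipschitz map $u\mapsto x(u)$ from $\mathbb R^A$ to $H$, with $x(0)=0$, such that $\phi(u)=h_{l-1}(x(u))$ has these properties.

1. $\|\phi(u)-u\|\le P\|u\|/\Lambda_{l-1}$.
2. On each linear piece, the derivative of $\phi$ is within $P/\Lambda_{l-1}$ of a diagonal map of $\mathbb R^A$ with entries at least $\alpha^L$.
3. At inputs within $\Lambda_0^{-2}$ of $x(u)$, the derivative of $h_{l-1}$ with respect to the weights has norm at most $P(\|u\|+1)/\Lambda_{l-1}$.

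*Proof.* For $l=1$ take $x(u)=u$. Otherwise let $\iota$ move the attached coordinate to position $k_{l-1}+1$, and put

$$x(u)=\sigma^{-(l-1)}(\iota u)/(\Lambda_1\cdots\Lambda_{l-1}),$$

where $\sigma^{-(l-1)}$ is the iterated inverse of $\sigma$. If the wire columns and the attachment were exact, we would have $\phi(u)=u$.

Consider inputs in $\iota\mathbb R^A$. Let $E_j$ be the largest deviation of $h_j/(\Lambda_1\cdots\Lambda_j)$ from its value with exact columns, per unit of input norm. Since $\sigma$ is 1-Lipschitz,

$$E_j\le P\Lambda_jE_{j-1}+P/\Lambda_j,\qquad E_0=0.$$

Thus $E_j\le P/\Lambda_j$, which gives (1). The same recursion holds for the linear maps obtained by freezing any slopes. With exact columns these maps are diagonal, up to $\iota$, with entries in $[\alpha^L,1]$. The slopes of $\sigma^{-1}$ are at least $1$, so (2) follows.

Finally, the derivative with respect to $W_j$ has norm at most

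$$\|W_{l-1}\|\cdots\|W_{j+1}\|\,\|h_{j-1}\|\le P(\|u\|+1)\,\Lambda_{j+1}\cdots\Lambda_{l-1}/\Lambda_j.$$

This gives (3) when $C\ge L$. ∎

A *probe* for a hidden neuron $(l,i)$ is a vector $p$ of norm at most $P_l$, orthogonal to row $i$, with the following property. When $p$ is fed to layer $l$, all other hidden preactivations in layers $\ge l$, and the ratio $q_l[i]/\|W_L\|$, have absolute value at least $1/P_l$.

**Lemma A.5 (Rotation).** Let $l<L$, with the layers below $l$ wired. Let $\Pi\subset\mathbb R^A$ be a coordinate plane on which row $i$ of $W_l$ has a projection of norm at least $1/P_l$. Suppose neuron $(l,i)$ has a probe $p\in\mathbb R^A$ orthogonal to $\Pi$. Then $P_0$ accepted examples rotate that row in $\Pi$ by any angle, and leave all other weights fixed, with error at most $\Lambda_{l-1}^{-1/2}$.

*Proof.* Let $J$ be the quarter turn on $\Pi$, extended by zero, and let $w$ denote row $i$. We apply Lemma A.3 with $\zeta=\Lambda_{l-1}^{-1/2}/2$. The field $V$ equals $\vartheta Jw$ in that row and zero elsewhere, where $|\vartheta|\le4$ is the angle.

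Fix $\theta$ within $2\zeta$ of the path, and let $v$ be the projection of its row $w$ on $\Pi$. Then $\|v\|\ge1/P_l$ and $|\langle w,p\rangle|\le2\zeta\|p\|$. Put

$$u_\pm(\mu)=p\pm\xi Jw+\mu v,\qquad|\mu|\le\xi.$$

Choose $\xi=1/P_l$ small enough that, at all inputs within $\Lambda_0^{-2}$ of any $x(u_\pm(\mu))$, the other neurons in layers $\ge l$ have the same slopes as at the probe. On these inputs $q_l$ is constant, $|q_l[i]|\ge\omega/P_l$ and $\|q_l\|\le\omega P_l$.

By Lemma A.4(1), the preactivation of our neuron is

$$\langle w,\phi(u_\pm(\mu))\rangle=\langle w,p\rangle+\mu\|v\|^2+O(P_l/\Lambda_{l-1}).\tag{1}$$

It therefore has a root $\mu_\pm\in[-\xi/2,\xi/2]$. By Lemma A.4(2), and because $\Pi$ is a coordinate plane, its slope in $\mu$ is at least $\alpha^L\|v\|^2/2$. So it is positive at $x(u_\pm(\mu_\pm+1/\Lambda_0))$ and negative at $x(u_\pm(\mu_\pm-1/\Lambda_0))$. Both signs survive input perturbations of size $\Lambda_0^{-2}$.

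Subtract the gradients at these two perturbed inputs, divide by $(1-\alpha)q_l[i]$, and call the result $G_\pm$. In the norm $\|\cdot\|_*$:

- Row $i$ of layer $l$ of $G_\pm$ equals $\phi(u_\pm(\mu_\pm))+O(P_1/\Lambda_0)$.
- The other rows of layer $l$ and the higher layers are $O(P_1/\Lambda_0)$. Their backward factors agree at the two inputs, and their forward factors differ by $O(P_1/\Lambda_0)$.
- The lower layers are $O(P_l/\Lambda_{l-1})$, by Lemma A.4(3) applied to each gradient separately.

Subtracting the two instances of (1) at their roots gives $|\mu_+-\mu_-|\le P_l/\Lambda_{l-1}$. Hence

$$\Big\|\frac{\vartheta(G_+-G_-)}{2\xi}-V(\theta)\Big\|_*\le\frac{P_l}{\Lambda_{l-1}}+\frac{P_1}{\Lambda_0}\le\zeta,$$

which is the hypothesis of Lemma A.3. ∎

**Lemma A.6 (Output move).** Suppose all hidden layers are wired, $j\in A$ and $|\Delta|\le P\|W_L\|$. Then $P_0$ accepted examples add $\Delta$ to entry $j$ of $W_L$, with error at most $\Lambda_{L-1}^{-1/2}$.

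*Proof.* Apply Lemma A.3 to this constant displacement, with the single input $x(e_j)$ and coefficient $\Delta$. By Lemma A.4(1) and (3), the discrepancy is at most $P/\Lambda_{L-1}$. ∎

**Accumulated error.** To *set* an entry of a hidden layer is to rotate its row in the plane of that column and the reserve column, until the entry has the desired value. We leave the reserve entry positive unless we say otherwise. Probes are always computed from the current row. We attach a neuron $j$ of layer $l$ by setting its free entry to $\Lambda_l$, and detach it by setting that entry to $0$.

The attack below makes at most $P_l$ moves on layer $l$, each with error at most $\Lambda_{l-1}^{-1/5}$. The errors therefore sum to less than $\nu/2$. A hidden entry outside the reserve column stays within $\nu$ of its last intended value. Rotations preserve row norms up to the same error. The reserve entry is determined, up to sign, by the row norm and the other entries. When it and the row norm are $\asymp\Lambda_l^2$, these errors change it by at most $P\nu$.

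#### Step 1: building the wires

Treat $l=1,\dots,L-1$ in order. While we treat layer $l$, its selector columns and all higher layers are within $\nu$ of their values in $\tilde\theta$. By regularity, each $p_i$ is a probe. Repeat the following round $\Lambda_l^4$ times.

1. Set every entry of the free column to zero.
2. Take a step of size $t\asymp1$ on $(x(u),+1)$, where $u=e_{k_l+1}+\xi p_1$ and $\xi=\Lambda_{l-1}^{-1/4}$.

The reserve entries start with absolute value at least $1/(2n)$ and only grow, up to the errors. So Lemma A.5 applies to the first operation, which leaves the free column with norm at most $P\Lambda_{l-1}^{-1/2}$.

In the second operation we therefore have $z_l=\xi(W_lp_1+O(P_l\xi))$. By homogeneity the higher slopes are those at $p_1$, so every coordinate of $\delta_l$ is $\asymp1$. Also $|f|\le1$ and $\|x(u)\|\le P$, so Lemma A.2 provides the step. The gradient is $O(P_l\xi)$ in the higher layers and $O(P_l/\Lambda_{l-1})$ in the lower ones. Thus the step adds $t\delta_l$ to the free column, with error at most $P_l\xi\le\Lambda_{l-1}^{-1/5}$.

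Each round increases every squared row norm by an amount $\asymp1$. At the end, all row norms are $\asymp\Lambda_l^2$. Now set the free column to zero and wire column $a$ to $\Lambda_le_a$, for each $a\le k_l$. The reserve entries are positive and $\asymp\Lambda_l^2$.

We call the state reached after all layers *home*. Its selector columns, its columns beyond $k_{l-1}$ in each hidden layer $l$, and its output row are within $\nu$ of those of $\tilde\theta$.

#### Loading a network into the upper layers

Say that the layers above $l$ *respond* at $(z,v)$ if, when $z_l=z$, every hidden preactivation above layer $l$ has absolute value at least $\|z\|/P$, and

$$|\langle q_l,v\rangle|\ge\|v\|\,\|W_L\|/P.$$

**Lemma A.7 (Loading).** Suppose layers $2,\dots,L$ are at home. Suppose the wire, free and selector columns of layer 1 are at home, and its reserve entries are $\asymp\Lambda_1^2$. Let $\bar B_2,\dots,\bar B_L$ have entries bounded by $P$, let $\tau=1/P$, and let $Z\subset\mathbb R^{m_1}$ be a list of at most $P$ nonzero vectors. Then $P$ moves reach a state with the following properties.

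1. There are positive vectors $\lambda_l$, with $\lambda_1=\Lambda_1^2\mathbf 1$ and $\lambda_L=1$, such that $B_l'=\mathrm{diag}(\lambda_l)^{-1}W_l\,\mathrm{diag}(\lambda_{l-1})$ is within $\tau$ of $\bar B_l$ for $l\ge2$. In particular, the model computes the same function as $(W_1/\Lambda_1^2,B_2',\dots,B_L')$.
2. The layers above 1 respond at $(z,e_i)$, for every $i$ and every $z$ within relative distance $P\nu$ of a vector in $Z$.

These properties persist under the accumulated errors, and $P$ further moves return layers $2,\dots,L$ home. Both procedures leave layer 1 unchanged up to their errors.

*Proof.* Obtain $B_l$ by adding independent Gaussian noise of small enough standard deviation $1/P$ to $\bar B_l$. With probability at least $3/4$, each $B_l$ is within $\tau/2$ of $\bar B_l$, all its entries are $\asymp1$, and for $l<L$ all $2\times2$ minors of its first two columns are $\asymp1$. We aim for

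$$W_l=\mathrm{diag}(\lambda_l)\,B_l\,\mathrm{diag}(\lambda_{l-1})^{-1}.$$

For $1<l<L$, choose $\lambda_l$ so that every row keeps its home norm. Then $\lambda_l$ depends only on home and $B_2,\dots,B_l$, and its entries are $\asymp(\Lambda_1\cdots\Lambda_l)^2$. The desired entries are $\asymp\Lambda_l^2$ in hidden layer $l$ and $\asymp(\Lambda_1\cdots\Lambda_{L-1})^{-2}$ in the output row.

*The output row.* Let $a$ be the desired row, and choose $k$ with $2^k\|a\|\asymp1$. Since $n$ is large, $k\le n$. Write the rows $2^ka,2^{k-1}a,\dots,a$ in turn, one entry at a time, using Lemma A.6. For $j>k_{L-1}$, attach neuron $j$ before changing entry $j$ and detach it afterwards.

Between consecutive writes to an entry, $\|W_L\|$ varies by a factor of at most $P$. So each entry has relative error at most $P\nu$ and is $\asymp\|W_L\|$ between moves. Since $q_{L-1}=W_L^\top$, the vector $p_j$ is a probe for attaching and detaching.

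*The hidden layers.* For $l=L-1,\dots,2$, do the following.

- **(a)** Take each column $j$ other than the reserve and selector columns. If $j>k_{l-1}$, attach neuron $j$ of layer $l-1$. Set the entries of column $j$ to their desired values, using the vectors $p_i$. Then detach the neuron if it was attached.
- **(b)** Set the selector entries, using the vectors $p_i^{1,2}$. In the last rotation of each row, give the reserve entry its desired sign.

Unwritten entries outside the reserve column are at most $2\Lambda_l$ in absolute value, which is less than their desired absolute values. Hence every rotation is possible. During (a), the reserve entries stay positive and $\asymp\Lambda_l^2$.

It remains to supply the probes. In (a), the other coordinates of $W_lp_i$ are at least $1/P$ in absolute value by regularity. In (b), the other coordinates of $W_lp_i^{1,2}$ are minors of size $\asymp\Lambda_l^4$. So these vectors are probes if the higher layers respond at

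$$(W_lp_i,\ e_i)\quad\text{and}\quad(W_lp_i^{1,2},\ e_i),\ \text{respectively}.\tag{2}$$

To attach or detach neuron $j>k_{l-1}$ of layer $l-1$, let $s$ be a selector column of that layer and use

$$p=p_j+e_{\pi_l}-\frac{W_{l-1}[j,\pi_l]}{W_{l-1}[j,s]}\,e_s.$$

This vector is orthogonal to row $j$ and to the plane of rotation. Since $\pi_l$ indexes a wire column of layer $l-1$,

$$W_{l-1}p=W_{l-1}p_j+\Lambda_{l-1}e_{\pi_l}+O(P\nu).$$

The other preactivations in layer $l-1$ are thus at least $1/P$ in absolute value. Moreover, $z_l=\Lambda_{l-1}W_le_{\pi_l}$ up to relative error $P/\Lambda_{l-1}$ in each coordinate. These coordinates are large and positive, so $D_l=I$ and $q_{l-1}[j]=\langle q_l,W_le_j\rangle$. Column $j$ has norm at least $1/P$ both before and after it is written. So $p$ is a probe if the layers above $l$ respond at

$$(W_le_{\pi_l},\ W_le_j).\tag{3}$$

Compute all pairs in (2) and (3) as if the moves had no error. For $l=1$, add the pairs $(z,e_i)$ with $z\in Z$. There are at most $P$ pairs, and those for layer $l$ are independent of $B_{l+1},\dots,B_L$. Multiply their vectors by $\mathrm{diag}(\lambda_l)^{-1}$, normalize, and apply Lemma A.1 to $B_{l+1},\dots,B_L$. With probability at least $3/4$, all resulting preactivations and derivatives are at least $1/P$ in absolute value. Fix noise for which both events hold.

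The actual normalized vectors and matrices differ from these by at most $P\nu$, so the bounds persist. Undoing the scaling shows that the actual layers respond at every required pair. This proves (1) and (2) of the lemma.

To return home, perform the intended moves in reverse. The same pairs supply the probes. ∎

#### Step 2: the remaining input directions

Choose $B_1$ within $\tau_1=1/P$ of $W_1^*$, so that its entries and the $2\times2$ minors of its first two columns are $\asymp1$. A small Gaussian perturbation has this property with positive probability. Choose positive $\kappa_i\asymp1$ so that the rows of

$$U=\Lambda_1^2\,\mathrm{diag}(\kappa)\,B_1$$

have the home row norms of layer 1. For a small $\rho=1/P$, we now bring each column $j>4L$ of $W_1$ within $\rho\Lambda_1^2$ of the same column of $U$.

Treat the entries $(i,j)$ one at a time. Let $\Delta=U[i,j]-W_1[i,j]$, so $|\Delta|\le P\Lambda_1^2$. Load the following network. Every row of $\bar B_2$ is $e_i^\top$, all later matrices have every entry equal to $1$, and the last matrix is then multiplied by $y_j\operatorname{sgn}\Delta$. Put the home vectors $W_1p_{i'}$, for all rows $i'$, in the list $Z$. Then every $p_{i'}$ is a probe for layer 1.

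For every choice of slopes,

$$y_j\delta_1=\Lambda_1^{-2}\big(b\operatorname{sgn}(\Delta)\,e_i+O(P\tau)\big),\qquad\alpha^L\le b\le n^L,\tag{4}$$

where this $P$ does not depend on the loading accuracy $\tau$. Repeat the following round.

1. Set the free column to $-W_1e_j/\Lambda_1$.
2. Take a step of size $t\asymp1$ on $(x,y_j)$, where $x=e_{k_1+1}+e_j/\Lambda_1$.

After the first operation, $\|W_1x\|\le P\Lambda_0^{-1/2}$. In particular $|f(x)|\le1$, and the step is available by part 2 of Definition 3.1. It adds $ty_j\delta_1x^\top$ to $W_1$, with error at most $P_1\Lambda_0^{-1/2}\le\Lambda_0^{-1/5}$.

By (4), entry $(i,j)$ moves towards its goal by $\asymp\Lambda_1^{-3}$ per round. Stop when it first reaches or passes the goal, which takes at most $P\Lambda_1^5$ rounds. The rest of column $j$ moves by at most $P\tau(|\Delta|+1)$ in total. This is at most $\rho\Lambda_1^2/(2n^2)$ for small enough $\tau=1/P$. Reset the free column to zero and return the upper layers home.

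Two checks remain. First, $x$ is almost orthogonal to every row, so a step changes each squared row norm by at most $P\Lambda_1^{-4}$. Over all rounds and entries, a row norm changes by at most $P/\Lambda_1\le\nu/2$. Second, no entry outside the reserve column ever exceeds the corresponding entry of $U$ in absolute value by more than $\rho\Lambda_1^2$. The reserve entries of $U$ are $\asymp\Lambda_1^2$. For small enough $\rho$, the actual reserve entries therefore stay $\asymp\Lambda_1^2$, and all rotations and loads above are valid.

#### Step 3: the target

Load $\bar B_2=W_2^*\,\mathrm{diag}(\kappa)^{-1}$ and $\bar B_l=W_l^*$ for $l>2$, to accuracy $\rho$. Let $Z$ contain the home vectors $W_1p_i$ and the vectors $Up_i^{1,2}$, with $p_i^{1,2}$ computed from $U$.

Write the first $4L$ columns of $U$ into layer 1 by procedures (a) and (b). No attachment is needed, and Lemma A.7(2) supplies the probes. The reserve entries, which are determined by the row norms, end within $P\rho\Lambda_1^2$ of those of $U$.

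The final model computes the same function as

$$\big(\mathrm{diag}(\kappa)^{-1}W_1/\Lambda_1^2,\ \ B_2'\,\mathrm{diag}(\kappa),\ \ B_3',\dots,B_L'\big).$$

This tuple is within $\tau_1+P\rho$ of $\theta^*$, where $P$ may depend on $\tau_1$ but not on $\rho$. Near $\theta^*$, the output is $n^{O(1)}$-Lipschitz in the weights, uniformly over $\|x\|\le1$. Choosing first $\tau_1$ and then $\rho$ gives accuracy $\epsilon$.

Step 1 makes $P_l$ moves on layer $l$. All loads and returns together make $P$ moves. The rest of Steps 2 and 3 makes $P_1$ moves on layer 1. This confirms the counts used for the accumulated error. Each move takes at most $P_0$ examples, so both the length of the attack and $1/\gamma$ are at most $P_0=n^{O(C^L)}$. ∎

### A.3 Proof to Theorems 3.6 and 4.1

In this section, $C$ and $c_0$ denote positive constants depending only on $L$ and $\alpha$. At time $t$, let $a_t=W_L^\top$, let $\varphi_t(x)=h_{L-1}(x)$, and put $\psi_t=\varphi_t(\beta)-\varphi_t(-\beta)$. Call $(x,y)$ *allowed* if $\|x\|\le1$ and $y\langle\beta,x\rangle\ge\gamma$.

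**Initialization.** The hypotheses imply $d\le m$ and $\gamma\ge m^{-1/4}$. By standard Gaussian bounds, with probability $1-e^{-\Omega(m)}$,

$$\|W_1\|\le3\sqrt m,\qquad\|W_l\|\le3\ \ (1<l<L),\qquad\|a_0\|\le2/\sqrt m,\qquad|\langle a_0,\psi_0\rangle|\le1/4.$$

We claim that, with the probability stated in the theorem, we also have

$$y\langle\varphi_0(x),\psi_0\rangle\ge c_0\gamma m\quad\text{for all allowed }(x,y).\tag{5}$$

Let $v=(1+\alpha^2)/2$ and $k(r)=\mathbb E[\sigma(g)\sigma(g')]/v$, where $g,g'$ are standard Gaussians with correlation $r$. Gaussian integration by parts gives $vk'(r)=\mathbb E[\sigma'(g)\sigma'(g')]\in[\alpha^2,1]$. So $\mathcal K=v^{L-1}k^{\circ(L-1)}$ has derivative at least $\alpha^{2L}$.

Fix unit vectors $x,x'$. Given the previous layers, the Gram matrix of their features in a layer, divided by $m$, is an average of $m$ independent subexponential terms. Its expectation is a Lipschitz function of the previous normalized Gram matrix, as long as the diagonal stays between positive constants. Bernstein's inequality, applied layer by layer, gives

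$$\big|\langle\varphi_0(x),\varphi_0(x')\rangle/m-\mathcal K(\langle x,x'\rangle)\big|\le\alpha^{2L}\gamma/4$$

except with probability $e^{-\Omega(\gamma^2m)}$.

Take $x'=\pm\beta$, and let $x$ range over a net of the sphere whose radius is a small multiple of $\gamma$. The net has at most $m^d$ points, so a union bound applies. The map $\varphi_0/\sqrt m$ is $C$-Lipschitz, so the estimate extends to the sphere with twice the error. By homogeneity,

$$y\langle\varphi_0(x),\psi_0\rangle/m\ge2\alpha^{2L}y\langle\beta,x\rangle-\alpha^{2L}\gamma$$

for allowed $(x,y)$. This proves (5).

**Training.** Fix any stream of at most $T$ allowed examples. Let $u_s=y_sf_{\theta_s}(x_s)$ and $b_s=\eta/(1+e^{u_s})$. Then

$$a_t=a_0+\sum_{s<t}b_sy_s\varphi_s(x_s).$$

We show by induction that each hidden layer stays within $\epsilon_0\gamma$ of its initial value in operator norm, for a small constant $\epsilon_0$. Suppose this holds up to time $t$. Then $\|\varphi_s(x)-\varphi_0(x)\|\le C\epsilon_0\gamma\sqrt m$ on the unit ball for $s\le t$. For small $\epsilon_0$, (5) gives

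$$y\langle\varphi_s(x),\psi_{s'}\rangle\ge c_0\gamma m/2\quad\text{for all allowed }(x,y)\text{ and }s,s'\le t.\tag{6}$$

Put $X=m\sum_{s<t}b_s$ and $Y=\sqrt m\,\|a_t\|$. Taking the inner product of $a_t$ with $\psi_0$ gives $X\le C(Y+1)/\gamma$.

Since $b_s\le1/m$, we have $\|a_{s+1}\|^2\le\|a_s\|^2+2b_su_s+Cb_s$. Splitting at $u_s=\log T$ gives $b_su_s\le b_s\log T+\eta(\log T)/T$. Therefore $Y^2\le C(X+1)\log T$. Combining the two inequalities,

$$Y\le C\gamma^{-1}\log T,\qquad X\le C\gamma^{-2}\log T.\tag{7}$$

These bounds hold at all earlier times too. The gradient of each hidden layer at time $s$ has norm at most $C\sqrt m\,\|a_s\|$. So up to time $t+1$, each hidden layer moves by at most

$$\frac{C(X+1)\log T}{\gamma m}\le\frac{C\log^2T}{\gamma^3m}\le\epsilon_0\gamma,$$

provided $\log T\le c\gamma^2\sqrt m$ with $c$ small. This completes the induction.

By (6),

$$f_{\theta_t}(\beta)-f_{\theta_t}(-\beta)=\langle a_t,\psi_t\rangle\ge\langle a_0,\psi_t\rangle\ge-\tfrac14-C\epsilon_0\gamma\ge-\tfrac12.$$

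This proves Theorem 3.6. Every mistake has $b_s\ge1/(2m)$, so there are at most $2X$ mistakes. Theorem 4.1 follows from (7). ∎

### A.4 Proof to Corollary 3.7

The identity $t=(\sigma(t)-\sigma(-t))/(1+\alpha)$ shows that $-\langle\beta,x\rangle$ is computed by a network with two nonzero neurons per hidden layer and weights bounded by $1$.

For part 1, choose a basis with $e_d=\beta$, and let all $y_j=+1$. For $\gamma\le1/4$, the map $(x,y)\mapsto(x+y\gamma\beta,y)$ shows that $\mathcal S_\gamma$ is $(1/2,\gamma)$-porous. By Lemma 3.3 with $N=m$, the initialization is $m^{O(1)}$-regular with probability at least $1-1/m$. Apply Theorem 3.4.

For part 2, any model within $1/2$ of the target has $f_\theta(\beta)-f_\theta(-\beta)\le-1$. Since $\gamma^2m\ge m^{3/5}$ and $d\le\sqrt m$, Theorem 3.6 applies for large $m$ and rules this out for streams of length at most $\exp(c\gamma^2\sqrt m)$. ∎
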